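# On Conditional General Identifiability: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of deciding whether a conditional causal effect $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is determined by a causal graph and a list of distributions $Q[\mathbf A_i]=P(\mathbf A_i\mid do(\mathbf V\setminus\mathbf A_i))$. Kivva, Etesami and Kiyavash (2023) showed that, under the positivity assumption, this problem (**c-gID**) reduces to its unconditional version (**gID**). We give a short proof of their theorem in full generality. A single explicit pair of positive models replaces the case analysis, linear systems and pruning lemmas of the original argument. The only result used without proof is the soundness of rule 2 of do-calculus. In particular, the completeness theorem for gID is not assumed, and it follows from the same construction.

## 1 Introduction

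This paper concerns the recovery of a conditional post-interventional distribution from observations and experiments when some variables are hidden. A graphical criterion for this task needs two proofs. When the criterion holds, one must compute the effect. When it fails, one must find two causal models that produce the same data and different effects. The second part, completeness, is the hard one.

For an unconditional effect and purely observational data, completeness was proved by Shpitser and Pearl (2006a) and by Huang and Valtorta (2006), building on Tian and Pearl (2003). Shpitser and Pearl (2006b) reduced conditional effects to unconditional ones. Experimental inputs were added by Bareinboim and Pearl (2012) and, in the form studied here, by Lee et al. (2019). Kivva et al. (2022) showed that the soundness of identification depends on positivity. The counterexamples must therefore be positive too, and they supplied such models for gID (see also the errata to Lee et al., 2019).

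Conditional effects with experimental inputs were treated by Lee et al. (2020) and Correa et al. (2021). Kivva et al. (2023) observed that the models in those proofs are not positive, and gave the only proof under positivity that we know of. More recently, Kivva et al. (2026) formalized the completeness of do-calculus, confirmed it for c-gID, and refuted it for more general inputs. Karvanen (2026) developed operations that carry a given counterexample over to larger graphs.

In this paper, we reprove the main theorem of Kivva et al. (2023). Several ingredients come from earlier work:

- Parity equations on a hedge are due to Shpitser and Pearl (2006a).
- Giving each hedge its own coordinate, and letting the root nodes test their inputs before using a shared parity, comes from Lee et al. (2019). Answering a failed test with uniform noise comes from Kivva et al. (2022).
- Sums are passed along back-door paths by Shpitser and Pearl (2006b) and Lee et al. (2020). Kivva et al. (2023) do so with noise and one coordinate per path.
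- The description of d-connection by walks is standard (Shachter, 1998; Studený, 1998).

Our simplification is to keep the bit of each root node *inside its mechanism*, where it acts as an extra hidden parent. Each such parent is d-connected to $\mathbf Y$ given $\mathbf Z$, whether the root lies in $\mathbf Y$, in $\mathbf Z$, or in neither. We can thus send all these bits to $\mathbf Y$ in the same way. The resulting models agree on $P_{\mathbf x}(\mathbf z)$, and one expectation shows that they disagree on $P_{\mathbf x}(\mathbf y,\mathbf z)$.

## 2 Preliminaries

### 2.1 Notation and definitions

Capital letters are variables, bold capitals are sets of variables, and lower case denotes values. Sums of bits are taken modulo 2. A bit is *fair* if it equals 1 with probability $1/2$. A family of bits is *uniform* if its members are independent and fair.

**Causal graph:** We fix a directed acyclic graph $\mathcal G$ with observed nodes $\mathbf V$ and hidden nodes $\mathbf U$. As in Kivva et al. (2023), it is semi-Markovian: each hidden node has no parent and exactly two children. These two children are said to be joined by a *bidirected edge*.

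For $\mathbf B\subseteq\mathbf V$, the subgraph $\mathcal G[\mathbf B]$ is induced by $\mathbf B$ and the hidden nodes with both children in $\mathbf B$. The *c-components* of $\mathbf B$ are its connected components under the bidirected edges of $\mathcal G[\mathbf B]$. If there is just one, $\mathbf B$ is a *single c-component*. For $\mathbf S\subseteq\mathbf B$, we write $\mathrm{Anc}_{\mathcal G[\mathbf B]}(\mathbf S)$ for the observed ancestors of $\mathbf S$ in $\mathcal G[\mathbf B]$. Every node counts as its own ancestor and descendant.

**Causal model:** In a model with graph $\mathcal G$, each node is a function of its parents and of its own independent noise. The function may ignore some arguments. Domains are finite and are part of the model. The intervention $do(\mathbf X=\mathbf x)$ replaces the functions of $\mathbf X$ by constants and yields the distribution $P_{\mathbf x}$. For $\mathbf B\subseteq\mathbf V$, put

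$$
Q[\mathbf B](\mathbf v):=P_{\mathbf v\setminus\mathbf b}(\mathbf b)=\sum_{\mathbf u}\prod_{V\in\mathbf B}P(v\mid \mathrm{pa}(V))\prod_{U\in\mathbf U}P(u). \tag{1}
$$

The class $\mathbb M(\mathcal G)$ consists of the *positive* models, those with $P(\mathbf v)>0$ for all $\mathbf v$. For these models (1) gives $Q[\mathbf B](\mathbf v)\ge P(\mathbf v)>0$, so all quotients below are defined.

**Rule 2:** A path is *blocked* by a set $\mathbf C$ if it has an interior non-collider in $\mathbf C$, or a collider with no descendant in $\mathbf C$. Let $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$ be disjoint and let $Z\in\mathbf Z$. Form $\mathcal G_{\overline{\mathbf X},\underline Z}$ by deleting the arrows into $\mathbf X$ and out of $Z$. Rule 2 of do-calculus (Pearl, 1995) *applies to $Z$* if, in this graph, every path from $Z$ to $\mathbf Y$ is blocked by $\mathbf X\cup(\mathbf Z\setminus\{Z\})$. In that case every model in $\mathbb M(\mathcal G)$ satisfies

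$$
P_{\mathbf x}(\mathbf y\mid\mathbf z)=P_{\mathbf x,z}(\mathbf y\mid\mathbf z\setminus\{z\}).
$$

We call $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ *irreducible* if rule 2 applies to no $Z\in\mathbf Z$.

### 2.2 Classical identifiability (ID)

From the classical theory we need only two ways of computing one $Q$-function from another. Appendix A recalls their short proof.

**Lemma 1** (Tian and Pearl, 2003)**.** *Let $\mathbf C\subseteq\mathbf B\subseteq\mathbf V$. The following hold in $\mathbb M(\mathcal G)$.*

*(a) If $\mathbf C=\mathrm{Anc}_{\mathcal G[\mathbf B]}(\mathbf C)$, then $Q[\mathbf C]=\sum_{\mathbf B\setminus\mathbf C}Q[\mathbf B]$.*

*(b) If $\mathbf C_1,\dots,\mathbf C_r$ are the c-components of $\mathbf B$, then $Q[\mathbf B]=\prod_jQ[\mathbf C_j]$, and $Q[\mathbf B]$ determines each $Q[\mathbf C_j]$.*

### 2.3 Generalized identifiability (gID and c-gID)

Fix a collection $\mathbb A=\{\mathbf A_i\}_{i=0}^m$ of subsets of $\mathbf V$.

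**Definition 1.** The effect $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is *c-gID from $(\mathbb A,\mathcal G)$* if any two models in $\mathbb M(\mathcal G)$ with the same observed domains and the same $Q[\mathbf A_0],\dots,Q[\mathbf A_m]$ agree on $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ for all $\mathbf x,\mathbf y,\mathbf z$. For an effect without conditioning, we say *gID*.

## 3 Main result

The theorem to be proved is the following.

**Theorem 1** (Kivva et al., 2023, Theorem 3)**.** *Let $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$ be disjoint. Let $\mathbf W$ be maximal among the subsets of $\mathbf Z$ for which*

$$
P_{\mathbf x}(\mathbf y\mid\mathbf z)=P_{\mathbf x,\mathbf w}(\mathbf y\mid\mathbf z\setminus\mathbf w) \tag{2}
$$

*holds throughout $\mathbb M(\mathcal G)$. The effect $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is c-gID from $(\mathbb A,\mathcal G)$ exactly when $P_{\mathbf x,\mathbf w}(\mathbf y,\mathbf z\setminus\mathbf w)$ is gID from $(\mathbb A,\mathcal G)$.*

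We prove it together with a graphical criterion. The criterion uses vertex-set versions of the hedges of Shpitser and Pearl (2006a) and the thickets of Lee et al. (2019).

**Definition 2.** Let $\mathbf S$ be a c-component of $\mathbf D:=\mathrm{Anc}_{\mathcal G[\mathbf V\setminus\mathbf X]}(\mathbf Y\cup\mathbf Z)$. A *hedge for $\mathbf S$* is a single c-component $\mathbf B\supseteq\mathbf S$ with

$$
\mathbf B=\mathrm{Anc}_{\mathcal G[\mathbf B]}(\mathbf S)\qquad\text{and}\qquad\mathbf B\cap\mathbf X\ne\emptyset .
$$

We call $\mathbf S$ *obstructed* if every $\mathbf A_i$ that contains $\mathbf S$ contains a hedge for $\mathbf S$. This includes the case where no $\mathbf A_i$ contains $\mathbf S$.

**Theorem 2.** *If $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is irreducible, the following are equivalent.*

*(i) $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is c-gID from $(\mathbb A,\mathcal G)$.*

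*(ii) $P_{\mathbf x}(\mathbf y,\mathbf z)$ is gID from $(\mathbb A,\mathcal G)$.*

*(iii) No c-component of $\mathbf D$ is obstructed.*

*Proof of Theorem 1 from Theorem 2.* If rule 2 applied to some $Z\in\mathbf Z\setminus\mathbf W$ on the right side of (2), then $\mathbf W\cup\{Z\}$ would also satisfy (2), contrary to maximality. So the right side is irreducible. Apply the equivalence of (i) and (ii) to it. ∎

**Remark 1.** This deduction uses only (2) and irreducibility. It therefore also covers the graphical choice of $\mathbf W$ made by identification algorithms, in which rule 2 is applied for as long as possible (Shpitser and Pearl, 2006b). For $\mathbf Z=\emptyset$, Theorem 2 is the characterization of gID under positivity.

**Example:** Here is the smallest interesting instance of the construction. Take $X\to Z\leftarrow Y$ and $X\leftarrow U\to Z$, with $\mathbb A=\{\mathbf V\}$. Let $U,Y$ be independent fair bits and let $X=U$. Fix $\theta\in\{0,1\}$. The mechanism of $Z$ computes a bit $\sigma$, equal to $\theta$ if $X\ne U$ and to a fresh fair bit otherwise. It outputs $Z=\sigma+Y+\nu$, where $\nu$ is independent noise with $P(\nu=1)=1/4$.

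Without intervention the test $X\neq U$ always fails, so $(X,Y,Z)$ is uniform for both values of $\theta$. Under $do(X=0)$ the test succeeds half of the time. Then $Z$ is still fair, but $P_{X=0}(Y=z\mid Z=z)$ is $5/8$ for $\theta=0$ and $3/8$ for $\theta=1$.

## 4 Proof of Theorem 2

**Sufficiency, (iii) ⇒ (ii) ⇒ (i):** Let $\mathbf S$ be a c-component of $\mathbf D$. By (iii), some $\mathbf A_i\supseteq\mathbf S$ contains no hedge for $\mathbf S$. Among the sets $\mathbf B$ with $\mathbf S\subseteq\mathbf B\subseteq\mathbf A_i$ such that $Q[\mathbf A_i]$ determines $Q[\mathbf B]$, choose a minimal one.

By Lemma 1, both $\mathrm{Anc}_{\mathcal G[\mathbf B]}(\mathbf S)$ and the c-component of $\mathbf B$ containing $\mathbf S$ are such sets. Hence both equal $\mathbf B$. Since $\mathbf B$ is not a hedge, it avoids $\mathbf X$. Its nodes are then ancestors of $\mathbf S$ in $\mathcal G[\mathbf V\setminus\mathbf X]$, so $\mathbf B\subseteq\mathbf D$. As $\mathbf B$ is a single c-component, this forces $\mathbf B=\mathbf S$.

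Thus $Q[\mathbf S]$ is gID for every c-component $\mathbf S$ of $\mathbf D$. Lemma 1 gives

$$
P_{\mathbf x}(\mathbf y,\mathbf z)=\sum_{\mathbf D\setminus(\mathbf Y\cup\mathbf Z)}\ \prod_{\mathbf S}Q[\mathbf S],
$$

which proves (ii). Dividing $P_{\mathbf x}(\mathbf y,\mathbf z)$ by its sum over $\mathbf y$ shows that (ii) implies (i).

**Necessity, (i) ⇒ (iii):** From now on, fix an obstructed c-component $\mathbf S$ of $\mathbf D$. Note that $\mathbf S\cap\mathbf X=\emptyset$. We build two models that violate (i). Section 4.1 generalizes the edge $Z\leftarrow Y$ of the example, and Section 4.2 generalizes the test $X\ne U$.

### 4.1 Routes to $\mathbf Y$

Consider a walk $V_0,\dots,V_\ell$ in $\mathcal G$, with $\ell\ge0$. It may use edges in either direction, visit hidden nodes, and repeat nodes. Add a formal position $-1$ with an arrow into position $0$.

We write $k\to j$ if positions $k$ and $j$ are consecutive and the arrow between them points to $j$. A position $j\ge0$ is a *collider* if two arrows of the walk point to it, and a *source* if none does.

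**Definition 3.** The walk is a *route from $V_0$* if it avoids $\mathbf X$, ends in $\mathbf Y$, and has $V_j\in\mathbf Z$ exactly when $j$ is a collider.

**Lemma 2.** *There is a route from every node of $\mathbf D$.*

*Proof.* Start with $Z\in\mathbf Z$. By irreducibility, $\mathcal G_{\overline{\mathbf X},\underline Z}$ has a path from $Z$ to $\mathbf Y$ that is not blocked by $\mathbf X\cup(\mathbf Z\setminus\{Z\})$. Its first edge points into $Z$, so position $0$ is a collider. No non-collider lies in $\mathbf X\cup\mathbf Z$.

No arrow of this graph enters $\mathbf X$. Hence every collider $C$ lies outside $\mathbf X$ and has a directed path to $\mathbf Z$ that avoids $\mathbf X$. If $C\notin\mathbf Z$, follow that path to its first node $Z'\in\mathbf Z$, and replace $C$ by the detour

$$
C\to\cdots\to Z'\leftarrow\cdots\leftarrow C .
$$

The only collider on the detour is $Z'$. Doing this for every such $C$ gives a route from $Z$.

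From any other node of $\mathbf D$, follow a directed path in $\mathcal G[\mathbf V\setminus\mathbf X]$ until it first meets $\mathbf Y\cup\mathbf Z$. If it stops in $\mathbf Y$, it is a route. If it stops at $Z\in\mathbf Z$, continue along the route from $Z$. ∎

To *send a bit $\sigma$ along a route*, set $b_{-1}=\sigma$ and

$$
b_j=\nu_j+\sum_{k\to j}b_k\qquad(0\le j\le\ell). \tag{3}
$$

The noise bits $\nu_j$ are independent. They are fair at sources and equal 1 with probability $1/4$ elsewhere.

**Lemma 3.** *For each fixed $\sigma$:*

*(a) every value of $(b_0,\dots,b_\ell)$ has positive probability;*

*(b) the bits at the colliders are uniform;*

*(c) $\displaystyle b_\ell+\sum_{j\text{ collider}}b_j=\sigma+\sum_{j\text{ not a source}}\nu_j$.*

*Proof.* (a) Given any $b$, solve (3) for $\nu$. Every value of $\nu$ has positive probability.

(b) After a collider $j$, the arrows point backwards up to the next source $t$, that is, $j\leftarrow\cdots\leftarrow t$. Expand the bits in terms of $\sigma$ and the noise. The fair bit $\nu_t$ occurs once in $b_j$ and does not occur at any earlier position. So $b_j$ is fair given the bits at all earlier colliders.

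(c) Add the equations (3) over all positions that are not sources. The bit at the middle of a chain or fork occurs twice and cancels. The bit $\sigma$, the bit $b_\ell$ and each collider bit occur once. ∎

### 4.2 Tests on hedges

Let $\mathbf B$ be a single c-component. Give each hidden node of $\mathcal G[\mathbf B]$ a fresh fair bit. For $V\in\mathbf B$, let $\xi_V$ be the sum of those bits that are held by parents of $V$. We call $(\xi_V)_{V\in\mathbf B}$ a family of *shares on $\mathbf B$*.

**Lemma 4.** *The shares sum to $0$, and $(\xi_V)_{V\in\mathbf C}$ is uniform for every proper subset $\mathbf C\subsetneq\mathbf B$.*

*Proof.* Each hidden bit enters two shares, so the sum is $0$. Choose $R\in\mathbf B\setminus\mathbf C$. For $V\in\mathbf C$, flipping the hidden bits along a bidirected path from $V$ to $R$ changes only $\xi_V$ and $\xi_R$. The linear map from the hidden bits to $(\xi_V)_{V\in\mathbf C}$ is therefore onto, so its output is uniform. ∎

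Now let $\mathbf B$ be a hedge for $\mathbf S$, with shares $\xi$. Each $T\in\mathbf B\setminus\mathbf S$ is an ancestor of $\mathbf S$ in $\mathcal G[\mathbf B]$, so we can choose a child $c(T)\in\mathbf B$. By acyclicity, iterating $c$ leads to $\mathbf S$. Define the *test bits* in topological order by

$$
g_V=\xi_V+\sum_{T\in\mathbf B\setminus\mathbf S:\ c(T)=V}g_T\qquad(V\in\mathbf B). \tag{4}
$$

**Lemma 5.** *(a) Under (4), the family $(g_T)_{T\in\mathbf B\setminus\mathbf S}$ is uniform and $\sum_{S\in\mathbf S}g_S=0$.*

*(b) If (4) is replaced by $g_V=0$ for $V\in\mathbf B\cap\mathbf X$, then $\sum_{S\in\mathbf S}g_S$ is fair.*

*Proof.* (a) On $\mathbf B\setminus\mathbf S$, the map from shares to test bits is a bijection, because (4) can be solved for $\xi$. These shares are uniform by Lemma 4. Adding (4) over $\mathbf B$ cancels every $g_T$ with $T\notin\mathbf S$ and leaves $\sum_{\mathbf S}g_S=\sum_{\mathbf B}\xi_V=0$.

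(b) Let $\mathbf C$ consist of the nodes $V\in\mathbf B$ whose path $V,c(V),\dots$ to $\mathbf S$ avoids $\mathbf X$. If $T\in\mathbf C\setminus\mathbf S$, then $c(T)\in\mathbf C$. Conversely, if $c(T)\in\mathbf C$, then either $T\in\mathbf C$, or $T\in\mathbf X$ and $g_T=0$. Adding (4) over $\mathbf C$ thus gives $\sum_{\mathbf S}g_S=\sum_{\mathbf C}\xi_V$. The set $\mathbf C$ contains $\mathbf S$ and misses the nonempty set $\mathbf B\cap\mathbf X$, so this sum is fair by Lemma 4. ∎

### 4.3 The two models

Let $I=\{i:\mathbf S\subseteq\mathbf A_i\}$. Fix a hedge $\mathbf B_i\subseteq\mathbf A_i$ for each $i\in I$, a route from each $S\in\mathbf S$, and one node $S_0\in\mathbf S$.

For $\theta\in\{0,1\}$, we define a model $\mathcal M_\theta$ in three steps. The value of a node is the list of bits *stored* at it. The hidden bits behind each family of shares are stored at their hidden nodes. Every family of shares and every route uses fresh randomness. We write $do(\mathbf X=\mathbf 0)$ for setting all bits stored in $\mathbf X$ to $0$, and $P_{\mathbf 0}$ for the resulting distribution.

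**1. Tests.** For each $i\in I$, take shares $\xi^i$ on $\mathbf B_i$ and define test bits $g^i$ by (4). Store $g^i_T$ at $T$ for $T\in\mathbf B_i\setminus\mathbf S$. A node $S\in\mathbf S$ computes $g^i_S$ but does not store it.

By Lemma 5(b), we can fix a vector $(a^i_S)_{S\in\mathbf S}$ with sum $1$ that $(g^i_S)_{S\in\mathbf S}$ takes with positive probability under $do(\mathbf X=\mathbf 0)$. Say that $S$ *accepts* if $g^i_S=a^i_S$ for all $i\in I$. Let $E$ be the event that every $S\in\mathbf S$ accepts. Tests with different indices are independent, so

$$
p:=P_{\mathbf 0}(E)>0 .
$$

If $I=\emptyset$, every node accepts and $p=1$.

**2. Secrets.** Take shares $\zeta$ on $\mathbf S$. Each $S\in\mathbf S$ computes, but does not store, its *secret*

$$
\sigma_S=\begin{cases}\zeta_S+\theta\cdot\mathbb 1\{S=S_0\}&\text{if $S$ accepts},\\ \text{a fresh fair bit}&\text{otherwise.}\end{cases} \tag{5}
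$$

**3. Routes.** For each $S\in\mathbf S$, send $\sigma_S$ along the route from $S$, storing $b_j$ at $V_j$. A node stores a separate bit for each visit of each route.

A node that stores nothing is constant. If one-point domains are unwanted, let it be an independent fair bit that no other node reads.

Every observed node computes its bits from bits stored at its parents and from its own noise. A hidden node can occur on a route only as a source, so hidden nodes store only independent fair bits. Thus $\mathcal M_\theta$ is a model with graph $\mathcal G$. The parameter $\theta$ enters only in (5), and the test bits do not depend on steps 2 and 3.

### 4.4 Comparing the models

**I: Both models are positive.** Without intervention, the stored test bits are uniform by Lemma 5(a). Given the test bits and the secrets, every value of the route bits has positive probability by Lemma 3(a). Hence $P(\mathbf v)>0$ for all $\mathbf v$.

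**II: They agree on every $Q[\mathbf A_i]$.** Set $\mathbf V\setminus\mathbf A_i$ to arbitrary values and condition on all shares $\xi^j$, $j\in I$. This fixes the test bits, in the same way in both models. It therefore fixes the set $\mathbf C$ of accepting nodes in $\mathbf S\cap\mathbf A_i$.

We claim that $\mathbf C\ne\mathbf S$. For $i\notin I$, this holds because $\mathbf S\not\subseteq\mathbf A_i$. For $i\in I$, no node of $\mathbf B_i$ is intervened on, so Lemma 5(a) gives $\sum_{\mathbf S} g^i_S=0$. Since $\sum_{\mathbf S} a^i_S=1$, some node does not accept.

By Lemma 4, $(\zeta_S)_{S\in\mathbf C}$ is uniform. By (5), the secrets of the nodes in $\mathbf S\cap\mathbf A_i$ are then uniform for either value of $\theta$. The secrets of intervened nodes are not used. In both models, the route bits in $\mathbf A_i$ are the same function of these uniform secrets, the intervention values and the independent route noise. So $\mathbf A_i$ has the same distribution in both.

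**III: They agree on $P_{\mathbf 0}(\mathbf z)$.** By Definition 3, the nodes of $\mathbf Z$ store only test bits and collider bits. The test bits do not depend on $\theta$. The routes avoid $\mathbf X$, so (3) remains valid under $do(\mathbf X=\mathbf 0)$. By Lemma 3(b), the collider bits are uniform given the test bits and the secrets. Hence the distribution of $\mathbf Z$ does not depend on $\theta$.

**IV: They disagree on $P_{\mathbf 0}(\mathbf y,\mathbf z)$.** Let $\Pi$ be the sum, over all routes, of the last bit and the collider bits. This is a fixed function of $(\mathbf Y,\mathbf Z)$. Let $N$ be the total number of positions that are not sources. By Lemma 3(c), $\Pi$ equals $\sum_{\mathbf S}\sigma_S$ plus $N$ independent noise bits, each with $\mathbb E(-1)^{\nu}=1/2$.

On $E$ we have $\sum_{\mathbf S}\sigma_S=\theta$, because the shares $\zeta_S$ sum to $0$. Off $E$, this sum contains a fresh fair bit. Therefore, under $do(\mathbf X=\mathbf 0)$,

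$$
\mathbb E^{\mathcal M_\theta}\big[(-1)^{\Pi}\big]=(-1)^\theta\,p\,2^{-N}.
$$

Since $p>0$, the distributions of $(\mathbf Y,\mathbf Z)$ in the two models differ.

**Summing up:** By I and II, $\mathcal M_0$ and $\mathcal M_1$ belong to $\mathbb M(\mathcal G)$ and give the same input distributions. By III and IV, for some $\mathbf y,\mathbf z$ the quotient

$$
P_{\mathbf 0}(\mathbf y\mid\mathbf z)=\frac{P_{\mathbf 0}(\mathbf y,\mathbf z)}{P_{\mathbf 0}(\mathbf z)}
$$

has the same positive denominator and different numerators in the two models. So (i) fails, and Theorem 2 is proved. ∎

## 5 Conclusion

We proved the reduction of c-gID to gID under positivity, together with the graphical criterion for both problems. The proof of Kivva et al. (2023) starts from the gID theorem and the models in its proof. It distinguishes two cases and three sub-cases, obtains the distribution of a hidden variable from linear systems, and reaches the target effect through three pruning lemmas. The argument above needs none of these steps. One construction covers every obstructed c-component, and its two models differ by one bit in one mechanism.

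## A Technical proofs

### A.1 Proof of Lemma 1

(a) No node of $\mathbf C$ has a parent in $\mathbf B\setminus\mathbf C$. Sum (1) over the nodes of $\mathbf B\setminus\mathbf C$ in reverse topological order. At each step the summed variable occurs only in its own factor, which sums to one.

(b) No hidden node has children in two different sets $\mathbf C_j$. So the sum over $\mathbf u$ in (1) factorizes, and

$$
Q[\mathbf B']=\prod_jQ[\mathbf B'\cap\mathbf C_j]\qquad\text{for every }\mathbf B'\subseteq\mathbf B,
$$

where $Q[\emptyset]=1$. Taking $\mathbf B'=\mathbf B$ gives the product formula.

Now let $\mathbf B^{(k)}$ be the first $k$ nodes of $\mathbf B$ in a topological order. By (a), $Q[\mathbf B]$ determines each $Q[\mathbf B^{(k)}]$. If the $k$-th node lies in $\mathbf C_j$, the factorization and positivity give

$$
\frac{Q[\mathbf B^{(k)}]}{Q[\mathbf B^{(k-1)}]}=\frac{Q[\mathbf B^{(k)}\cap\mathbf C_j]}{Q[\mathbf B^{(k-1)}\cap\mathbf C_j]} .
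$$

The product of these ratios over all such $k$ telescopes to $Q[\mathbf C_j]$. ∎
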